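# Minimax standard errors for the cost of one fit: a nested m out of n bootstrap for asymptotically linear estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact order of the worst-case computing cost of estimating an asymptotic variance by resampling. The estimators considered are asymptotically linear, with a remainder of order $m^{-1/2-\gamma}$ in $L^4$, $0<\gamma<\frac12$, and their variance has an expansion of a given length. A nested m out of n scheme attains the minimax rate for this class with refits whose sizes add up to at most $n$. We apply it to sample and regression quantiles of rational level, with bounded integer-valued or continuous covariates and an error density of given smoothness $s>\frac12$. There it estimates the sampling distribution at the minimax rate $n^{-s/(2s+1)}$. If $s\ge2$, it also gives one-sided confidence bounds with coverage error $o(n^{-1/2})$ for the cost of one fit.

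Keywords: m out of n bootstrap, computing cost, extrapolation, multilevel Monte Carlo, median, regression quantiles, Edgeworth expansion.

## 1 Introduction

The ordinary bootstrap estimates the distribution of the normalized median with an error of about $n^{-1/4}$ (Singh 1981). Sakov & Bickel (1998) obtained an Edgeworth expansion for resamples of size $m=o(n)$ and made two remarks. The first is statistical. When the density has two bounded derivatives, extrapolation in $m$ (Bickel & Yahav 1988, Bickel & Sakov 2002) lowers the error to almost $n^{-2/5}$, the rate for estimating the density at a point. The second is computational: small resamples save time, especially for complicated statistics.

We ask how much time is really needed. An average over $B$ independent resamples has a simulation error of order $B^{-1/2}$. To reach $n^{-2/5}$ one therefore draws $n^{4/5}$ resamples of size $n^{2/5}$, of total size $n^{6/5}$. If the total size is limited to $n$, balancing the simulation error $\sqrt{m/n}$ against the bias $1/m$ gives only $n^{-1/3}$.

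Later proposals for cheaper resampling keep this simulation error. They include the bag of little bootstraps (Kleiner, Talwalkar, Sarkar & Jordan 2014), the subsampled double bootstrap (Sengupta, Volgushev & Shao 2016) and scalable subsampling (Politis 2024). Similarly, the $V$-fold jackknife converges at rate $V^{-1/2}$ (Li, Ertefaie & van der Laan 2026). The cheap bootstrap (Lam 2022, He, Lam & Yan 2026) obtains accurate coverage from few refits by allowing for the simulation error in a wider interval. We know of no result giving the least possible cost.

Let a refit on $m$ observations cost $m^\kappa$, where $\kappa\ge1$. Consider the asymptotically linear estimators with a relative remainder $m^{-\gamma}$ in $L^4$, $0<\gamma<\frac12$, whose normalized variance has an expansion with error $m^{-s/2}$, $s\ge2\gamma$. In Section 2 we show that the least worst-case cost of estimating the asymptotic variance to within $\varepsilon$ has the exact order

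$$\varepsilon^{-2-2(\kappa-2\gamma)/s}. \tag{1}$$

One scheme attains this for every $\kappa$. For $\kappa=1$, (1) is also the number of observations needed by any method, however long it computes. Thus the minimax rate costs no more than one fit to the full sample. In Section 3 we verify the conditions for the median and for regression quantiles, under the assumptions listed there. In Section 4 we recover the next Edgeworth term within the same budget.

The mechanism is the following. An estimator computed on a block has the same linear part as the average of its values on the two halves of the block. The change in variance from size $m/2$ to size $m$ can therefore be simulated with little noise, and most replicates can be spent on very small blocks. For the median the relative remainder is $m^{-1/4}$ (Bahadur 1966, Kiefer 1967), and the simulation error falls from $\sqrt{m/n}$ to $m^{1/4}/\sqrt n$. This is the order of the standard deviation of a density estimate with bandwidth $m^{-1/2}$, so simulation no longer affects the rate.

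The device comes from numerical analysis. Telescoping over levels is multilevel Monte Carlo (Heinrich 2001, Giles 2008), which Lemaire & Pagès (2017) combine with Richardson extrapolation. The comparison of a sample with its halves appears in Bujok, Hambly & Reisinger (2015). Blanchet, Glynn & Pei (2019) use it, together with the Bahadur representation, to remove the bias of sample quantiles. Our contribution is to apply it to sampling distributions and to show that it is optimal in data and in cost simultaneously. For regression quantiles there are also fast kernel methods based on the variance formula (Powell 1991). The scheme below needs no such formula.

### 1.1 Assumptions in the non-bootstrap setting, and cost

Let $X_1,X_2,\ldots$ be iid from $F$. Write $T(A)$ for the value of a real estimator of $\theta$ on a block $A$ of observations, and $T_m$ when the block has size $m$. Put

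$$Z_m=\sqrt m\,(T_m-\theta),\qquad v_m=\operatorname{Var}Z_m,$$

and let $\|\cdot\|_k$ be the $L^k$ norm. Fix $0<\gamma<\frac12$, $s\ge2\gamma$, a constant $L$ and an integer $r\ge1$. The following conditions are to hold for all multiples $m$ of $r$.

**(A1)** There is a function $\psi$ with $\mathrm E\psi=0$, $\mathrm E\psi^2=\sigma^2$ and $\|\psi\|_4\le L$ such that
$$\Big\|Z_m-\frac1{\sqrt m}\sum_{i=1}^m\psi(X_i)\Big\|_4\le Lm^{-\gamma}.$$

**(A2)** There are numbers $a_j\in[-L,L]$ such that
$$\Big|v_m-\sigma^2-\sum_{1\le j<s}a_jm^{-j/2}\Big|\le Lm^{-s/2}.$$

The integer $r$ allows for parity effects such as those of the median. For $s=2\gamma$, (A2) follows from (A1) with a larger constant. Our target is $\sigma^2$. When the normal approximation to $Z_n$ has error $O(n^{-1/2})$, estimating $\sigma^2$ at the rates below amounts to estimating the distribution of $Z_n$.

A *resampling procedure* has access to the data only through refits. It names a list of observations, possibly with repetitions, and receives the value of $T$ on the list. Each list may depend on earlier answers. The *size* $m$ of a refit is the number of distinct observations in it, and its *cost* is $m^\kappa$. Refits of total size $n$ cost at most $n^\kappa$, which is the cost of one fit to the full sample.

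The letters $C$ and $c$ denote positive constants that do not depend on the sample sizes or on the member of the class considered.

## 2 Bootstrapping with nested blocks

Let $m_j=r2^j$ for $0\le j\le J$, and let $M=m_J$. For a block $A$ with halves $A'$ and $A''$, put $\bar T(A)=\frac12\{T(A')+T(A'')\}$. From two disjoint blocks $A$ and $B$ of size $m_j$ compute

$$\begin{aligned}
\Delta_0&=\frac{m_0}2\,\{T(A)-T(B)\}^2,\\
\Delta_j&=\frac{m_j}2\Big[\{T(A)-T(B)\}^2-\{\bar T(A)-\bar T(B)\}^2\Big],\qquad j\ge1.
\end{aligned}$$

Given a budget $N\le n$, let $\bar\Delta_j$ be the average of

$$B_j=\Big\lfloor\frac N{8m_j(J-j+1)^2}\Big\rfloor$$

copies of $\Delta_j$. The blocks are drawn without replacement, and different copies use different observations.

Fix an integer $K\ge s-1$ and define the Richardson weights by

$$\sum_{i=0}^Kw_iz^i=\prod_{j=1}^K\frac{z-2^{j/2}}{1-2^{j/2}}.$$

The estimator is

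$$\hat\sigma^2=\sum_{i=0}^Kw_i\,(\bar\Delta_0+\cdots+\bar\Delta_{J-i}). \tag{2}$$

**Theorem 1**: *Assume (A1) and (A2), and let $r2^K\le M\le N/18$. Then (2) uses at most $N$ observations. Its refits have total size at most $N$ and total cost at most $NM^{\kappa-1}$. Moreover,*

$$|\mathrm E\hat\sigma^2-\sigma^2|\le CM^{-s/2},\qquad \operatorname{Var}\hat\sigma^2\le C\,\frac{M^{1-2\gamma}}N. \tag{3}$$

*For $M\asymp N^{1/(s+1-2\gamma)}$ the root mean squared error is $O(N^{-s/(2s+2-4\gamma)})$. In particular, root mean squared error $\varepsilon$ is obtained at a cost of order (1).*

Proof: The refits for one copy of $\Delta_j$ have total size at most $4m_j$, and $\sum_j4m_jB_j\le\frac N2\sum_{i\ge1}i^{-2}\le N$. No refit is larger than $M$, which gives the bound on the cost. Since $2^{-i}(i+1)^2\le\frac94$ and $M\le N/18$, every $B_j$ is at least one. Rounding therefore changes it by at most a factor of two.

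By independence, $\mathrm E\Delta_0=v_{m_0}$ and $\mathrm E\Delta_j=v_{m_j}-v_{m_{j-1}}$. Hence

$$\mathrm E\hat\sigma^2=\sum_{i=0}^Kw_i\,v_{M2^{-i}}.$$

The weights satisfy $\sum_iw_i=1$ and $\sum_iw_i2^{ij/2}=0$ for $1\le j\le K$. Inserting (A2) gives the first bound in (3).

For $j\ge1$ put

$$U=\sqrt{m_j}\,\{T(A)-T(B)\},\qquad \bar U=\sqrt{m_j}\,\{\bar T(A)-\bar T(B)\}.$$

By (A1), both are within $Cm_j^{-\gamma}$ in $L^4$ of the same variable, $m_j^{-1/2}\{\sum_A\psi(X_i)-\sum_B\psi(X_i)\}$, whose $L^4$ norm is bounded. Thus

$$\|\Delta_j\|_2\le\tfrac12\|U-\bar U\|_4\,\|U+\bar U\|_4\le Cm_j^{-\gamma}. \tag{4}$$

The final bound also holds for $j=0$. The $\bar\Delta_j$ are independent and enter (2) with bounded coefficients, so

$$\operatorname{Var}\hat\sigma^2\le C\sum_{j=0}^J\frac{m_j^{-2\gamma}}{B_j}\le C\,\frac{M^{1-2\gamma}}N\sum_{i\ge0}(i+1)^22^{-i(1-2\gamma)}.$$

The series converges, which proves (3). For the last assertion take $M\asymp\varepsilon^{-2/s}$ and $N\asymp\varepsilon^{-2}M^{1-2\gamma}$. ∎

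Comments:

1. No expansion is needed to reach the accuracy of the linearization itself. Under (A1) alone, taking $N=n$ and $M\asymp n$ gives error $O(n^{-\gamma})$. Independent resamples of size $n$ would need $n^{2\gamma}$ full fits to make their simulation error this small.

2. Suppose that (A1) holds with $\gamma=\frac12$, as is typical for smooth estimators. Take $M\asymp n/\log^2n$ and give the levels equal shares, $B_j=\lfloor n/\{4m_j(J+1)\}\rfloor$. The bias is $O(M^{-1/2})$, and by (4) the variance is $O(J^2/n)$. The error is therefore $O(\log n/\sqrt n)$, again for the cost of one fit.

3. For known $\gamma<\frac12$, an unknown $s\in[2\gamma,K+1]$ can be handled by the rule of Lepski (1990). Use the allocation of Comment 2. For $K\le j\le J$, let $\hat\sigma_j^2$ be (2) with top level $j$, and put $t_j^2=m_j^{1-2\gamma}\log^3n/n$. Choose the least $j$ such that $|\hat\sigma_j^2-\hat\sigma_i^2|\le4t_i$ for all $i>j$.

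   By (4) and Chebyshev's inequality, with probability $1-O(1/\log n)$ every $\hat\sigma_j^2$ is within $t_j$ of its mean. Let $j^*$ be the least level at which the bias bound in (3) is at most $t_{j^*}$. On this event the chosen level is at most $j^*$, so the error is at most
   $$6t_{j^*}=O\big((\log^3n/n)^{s/(2s+2-4\gamma)}\big).$$

The next theorem shows that neither the cost nor the number of observations in Theorem 1 can be reduced in order. It also shows that the saving depends on using observations in more than one refit.

**Theorem 2**: *Let $L$ exceed a sufficiently large absolute constant and let $0<\varepsilon\le\frac14$. Suppose that a procedure estimates $\sigma^2$ to within $\varepsilon$, with probability at least $\frac23$, for every $(T,F)$ satisfying (A1) and (A2). The procedure may be randomized and may be told $T$.*

*(i) If it is a resampling procedure whose cost never exceeds $W$, then, however many observations are available,*
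$$W\ge\tfrac19\,\varepsilon^{-2-2(\kappa-2\gamma)/s}.$$

*(ii) If it sees $n$ observations directly and computes without limit, then*
$$n\ge\tfrac19\,\varepsilon^{-2-2(1-2\gamma)/s}.$$

*(iii) If in (i) no observation is ever used twice, then*
$$W\ge\tfrac1{18}\,\varepsilon^{-2-2\kappa/s}.$$

Proof: Put $M=\varepsilon^{-2/s}$ and $\lambda=M^{1/2-\gamma}$. Let $X=(\zeta,\eta)$, where $\zeta\sim\mathrm N(0,1)$ and $\eta\sim\mathrm N(\mu,1)$ are independent and $\mu$ is either $0$ or $\mu_1=2\varepsilon/\lambda$. On a list of size $m$ with averages $\bar\zeta$ and $\bar\eta$, define

$$T=\begin{cases}\bar\zeta,& m<M,\\ \bar\zeta\exp(\lambda\bar\eta-\lambda^2/m),& m\ge M.\end{cases}$$

Take $\theta=0$ and $\psi=e^{\lambda\mu}\zeta$. Then $\sigma^2=e^{2\lambda\mu}$ is either $1$ or $e^{4\varepsilon}$.

We first check the conditions, with all $a_j=0$. For $m<M$, the errors in (A1) and (A2) are at most $C\varepsilon\le Cm^{-s/2}\le Cm^{-\gamma}$. For $m\ge M$,

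$$Z_m=\sigma G_1\exp(uG_2-u^2),\qquad u=\lambda/\sqrt m\le m^{-\gamma}, \tag{5}$$

where $G_1=\sqrt m\,\bar\zeta$ and $G_2=\sqrt m(\bar\eta-\mu)$ are independent standard normal variables. Hence $v_m=\sigma^2$ exactly, and $\|Z_m-\sigma G_1\|_4\le Cu$. All these constants are absolute.

The two values of $\sigma^2$ differ by more than $2\varepsilon$. The two laws of the output of the procedure must therefore be at total variation distance at least $\frac13$.

For (i), give the procedure all the $\zeta_i$, and reveal $\eta_i$ when observation $i$ first occurs in a refit of size at least $M$. These values determine every answer. A refit of size $m\ge M$ reveals at most $m\le m^\kappa M^{1-\kappa}$ values, so at most $k=\lfloor WM^{1-\kappa}\rfloor$ are revealed in all. Each new value is $\mathrm N(\mu,1)$ and independent of the past. The output is thus a randomized function of $k$ independent $\mathrm N(\mu,1)$ variables, and the total variation distance is at most $\mu_1\sqrt k/2$. It follows that $k\ge\lambda^2/(9\varepsilon^2)$, which gives (i). The same argument with $k=n$ gives (ii).

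In (iii) the refits use independent data, and those of size less than $M$ carry no information on $\mu$. There are at most $W/M^\kappa$ others. By (5), each is a randomized function of one $\mathrm N(0,\sigma^2)$ variable, and so contributes at most $4\varepsilon^2$ to the Kullback–Leibler divergence of the law under $\mu=0$ from that under $\mu_1$. Pinsker's inequality gives $\frac19\le2\varepsilon^2W/M^\kappa$. ∎

## 3 Bootstrapping the median and regression quantiles

The observations are now pairs $(X,Y)$ with $Y=X'\beta+e$ and $X\in\mathbb R^p$. Let $\tau\in(0,1)$ be rational, with $r\tau$ an integer.

Fix a law for $X$ such that $X$ is bounded and $\mathrm EXX'$ is nonsingular. Assume that the first $d$ coordinates of $X$ are integers, where $0\le d\le p$, and that $X$ has a bounded density with respect to counting measure on $\mathbb Z^d$ times Lebesgue measure on $\mathbb R^{p-d}$. This allows an intercept, dummy variables and continuous covariates. The median is the case $X=1$, $\tau=\frac12$.

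Let $C^s$ denote the Hölder class with bounded derivatives up to order $k=\lceil s\rceil-1$, those of order $k$ being Hölder with exponent $s-k$. Two bounded derivatives give $s=2$. Fix $\ell\ne0$ and put $\theta=\ell'\beta$. Let $\mathcal F$ be the class of models in which $|\theta|\le L-1$ and $e$ has, given $X=x$, a density $f(\cdot\mid x)$ satisfying

$$\int_{-\infty}^0f(u\mid x)\,du=\tau,\qquad f(0\mid x)\ge1/L,\qquad\|f(\cdot\mid x)\|_{C^s[-1,1]}\le L.$$

Let $\hat\beta$ be the lexicographically first minimizer of $\sum_i\rho_\tau(Y_i-X_i'\beta)$, where $\rho_\tau(u)=u\{\tau-1(u<0)\}$. So that moments exist on small blocks, let $T$ be $\ell'\hat\beta$ truncated to $[-L,L]$, and put $T=0$ if the design is singular. By Step 1 below, this changes the law of $Z_n$ by less than any power of $n^{-1}$.

**Theorem 3**: *Assume the conditions above, with $s>\frac12$. Compute (2) with $N=n$ and $M\asymp n^{2/(2s+1)}$, so that the refits have total size at most $n$. Put $\hat\sigma=1$ if $\hat\sigma^2\le0$. Then for all large $n$,*

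$$\sup_{\mathcal F}\ \mathrm E\sup_x\big|\Phi(x/\hat\sigma)-\mathrm P(Z_n\le x)\big|\le Cn^{-s/(2s+1)}.$$

*If $L$ is large enough, every estimator of the distribution of $Z_n$ has maximal risk at least $cn^{-s/(2s+1)}$ for all large $n$.*

The proof needs an expansion of arbitrary length, valid for moments and with no logarithmic loss. For sample quantiles, expansions of arbitrary length are due to Reiss (1976). For regression, De Angelis, Hall & Young (1993) obtain expansions under a smooth random design. Portnoy (2012) obtains a nearly root-$n$ normal approximation from the exact density of Koenker & Bassett (1978). We start from the same density. Put

$$H=\mathrm E[XX'f(0\mid X)],\qquad V=\tau(1-\tau)H^{-1}\mathrm E[XX']H^{-1},\qquad\sigma^2=\ell'V\ell.$$

Over $\mathcal F$, $\sigma^2$ is bounded away from zero and infinity.

**Lemma 1**: *Under the conditions of Theorem 3 the following hold uniformly over $\mathcal F$.*

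*(a) All moments of $Z_m$ are bounded, and (A1) holds with $\gamma=\frac14$ and a suitable constant.*

*(b) There are functions $P_j$ on $\mathbb R^p$, depending on $m$ only through its residue modulo $r$, with $|P_j(t)|\le C_k(1+|t|)^{-k}$ for every $k$, such that*

$$\Big|\mathrm Eg(Z_m)-\sum_{0\le j<s}m^{-j/2}\int g(\ell't)P_j(t)\,dt\Big|\le Cm^{-s/2} \tag{6}$$

*for every Borel function $g$ with $|g(z)|\le1+|z|^3$. Here $P_0$ is the $\mathrm N(0,V)$ density. If $s>1$, then $P_1/P_0$ is an odd polynomial of degree at most three.*

Proof: Since $T$ is bounded, we may take $m$ large.

*Step 1: linearization.* The vector $\hat b=\hat\beta-\beta$ minimizes $R(b)=\sum_i\rho_\tau(e_i-X_i'b)$. Define

$$\xi_i(b)=X_i\{1(e_i<X_i'b)-\tau\},\qquad H(b)=\mathrm E\Big[XX'\int_0^1f(uX'b\mid X)\,du\Big].$$

Then $\sum_i\xi_i(b)$ is a subgradient of $R$ at $b$, and $\mathrm E\xi_i(b)=H(b)b$. For any sufficiently small $\delta\le1/|\ell|$, the function $H(b)$ has bounded $C^s$ norm on $|b|\le\delta$, and its eigenvalues there exceed some $c_0>0$.

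Let $\mathbb G(b)=m^{-1/2}\sum_i\{\xi_i(b)-\mathrm E\xi_i(b)\}$. For a VC class, the $L^k$ norm of the supremum of the empirical process is at most a constant times the $L^k$ norm of the empirical root mean square of the envelope (van der Vaart & Wellner 1996, Theorems 2.6.7 and 2.14.1). The coordinates of $\xi(b)$ form a VC class with a constant envelope. Those of $\xi(b)-\xi(0)$, $|b|\le a$, have the envelope $C1(|e|\le Ca)$, and $\mathrm P(|e|\le Ca)\le Ca$. The moments of the binomial distribution therefore give, for every $k$ and every $a\ge1/m$,

$$\Big\|\sup_b|\mathbb G(b)|\Big\|_k\le C_k,\qquad\Big\|\sup_{|b|\le a}|\mathbb G(b)-\mathbb G(0)|\Big\|_k\le C_k\sqrt a. \tag{7}$$

Put $\Gamma=\sup_b|\mathbb G(b)|/c_0$ and $\mathcal E=\{\Gamma<\delta\sqrt m\}$. If $\Gamma/\sqrt m<|b|\le\delta$, then $b'\sum_i\xi_i(b)>0$. By convexity, on $\mathcal E$ every minimizer satisfies $\sqrt m\,|\hat b|\le\Gamma$. In particular the design has full rank and $T$ is not truncated. By (7), $\mathrm P(\mathcal E^c)=O(m^{-k})$ for every $k$. Since $|Z_m|\le2L\sqrt m$, the event $\mathcal E^c$ may be ignored throughout, and all moments of $Z_m$ are bounded.

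Any $p+1$ of the $X_i$ are linearly dependent, and the errors have conditional densities. Hence, almost surely, no $b$ makes more than $p$ residuals vanish. As zero is a subgradient at $\hat b$, this gives $|\sum_i\xi_i(\hat b)|\le C$. Thus on $\mathcal E$,

$$H\sqrt m\,\hat b+\mathbb G(0)=-\{\mathbb G(\hat b)-\mathbb G(0)\}-\{H(\hat b)-H\}\sqrt m\,\hat b+O(m^{-1/2}).$$

The second term on the right has $L^4$ norm $O(m^{-\min(s,1)/2})=O(m^{-1/4})$. For the first, split $\mathcal E$ according to $i-1\le\Gamma<i$ and use (7) with the Cauchy–Schwarz inequality:

$$\mathrm E\big[|\mathbb G(\hat b)-\mathbb G(0)|^4;\mathcal E\big]\le C\sum_{i\ge1}\frac{i^2}m\,\mathrm P(\Gamma\ge i-1)^{1/2}\le\frac Cm.$$

This proves (a), with $\psi=-\ell'H^{-1}\xi(0)$.

*Step 2: the density.* Suppose the design has full rank. Then $\hat b$ is an extreme point of the compact set of minimizers. The $X_i$ with zero residual must span $\mathbb R^p$, since otherwise $R$ would be affine, and hence constant, on a segment centered at $\hat b$. So exactly $p$ residuals vanish, almost surely.

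Let $X_1,\ldots,X_p$ be linearly independent and let $b$ solve $X_i'b=e_i$ for $i\le p$. For small $u$,

$$R(b+u)-R(b)=S(b)'u+\sum_{i\le p}\rho_\tau(-X_i'u),\qquad S(b)=\sum_{i>p}\xi_i(b).$$

By convexity, $b=\hat b$ if and only if $u=0$ is the lexicographically first minimizer of the right side. This condition has the form $S(b)\in\mathcal K$, where $\mathcal K$ is determined by $X_1,\ldots,X_p$ through semialgebraic conditions and lies in the ball of radius $\sum_{i\le p}|X_i|$. Changing variables from $(e_1,\ldots,e_p)$ to $b$ shows that, on the event of full rank, $\hat b$ has the density

$$q(b)=\binom mp\,\mathrm E\Big[|\det(X_1,\ldots,X_p)|\prod_{i\le p}f(X_i'b\mid X_i)\;1\{S(b)\in\mathcal K\}\Big]. \tag{8}$$

*Step 3: Fourier inversion.* Let $D$ be the finite support of the integer part of $X$. Let $\Lambda$ be the group generated by the differences of the points $(1-\tau)x$ and $-\tau x$, as $x$ ranges over $D$. Since $D\subset\Lambda\subset r^{-1}\mathbb Z^d$, it is a lattice of full rank. Put $\mathbb A=\Lambda\times\mathbb R^{p-d}$ and $a_0=(-\tau x_0,0)$ for some $x_0\in D$.

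We have $\xi_i(b)\in a_0+\mathbb A$ and $ra_0\in\mathbb A$. Therefore $S(b)$ lies in a coset of $\mathbb A$ that depends only on $m$ modulo $r$. Fix this residue.

Let $\varphi(b,\omega)=\mathrm Ee^{i\omega'\xi(b)}$. Let $\Omega$ be the product of $\mathbb R^{p-d}$ with the closed Voronoi cell at the origin of the dual lattice $\{\omega:\omega'\Lambda\subset2\pi\mathbb Z\}$. The law of $\xi(b)$ is dominated by the sum of the laws of $(1-\tau)X$ and $-\tau X$. It thus has a bounded density on its coset, and Plancherel's theorem gives $\int_\Omega|\varphi|^2d\omega\le C$. By Fourier inversion, (8) becomes

$$q(b)=\binom mp\int_\Omega\varphi(b,\omega)^{m-p}\,\nu(b,\omega)\,d\omega, \tag{9}$$

where

$$\nu(b,\omega)=\mathrm E\Big[|\det(X_1,\ldots,X_p)|\prod_{i\le p}f(X_i'b\mid X_i)\int_{\mathcal K}e^{-i\omega'a}\,da\Big].$$

Here $da$ is the suitably normalized invariant measure on the coset of $S(b)$. For small $b$ the function $\nu$ is bounded, and it does not depend on $m$ within the residue class.

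The function $\varphi(0,\cdot)$ is the same for all members of $\mathcal F$. Its modulus is less than one on $\Omega\setminus\{0\}$. Indeed, if the last $p-d$ coordinates of $\omega$ are not all zero, then $\omega'\xi(0)$ has a density. Otherwise, modulus one would put $\omega$ in the dual lattice. By the Riemann–Lebesgue lemma, $\varphi(0,\omega)$ also tends to zero at infinity in $\Omega$. Finally, $|\varphi(b,\omega)-\varphi(0,\omega)|\le C|b|$. Hence, given $\delta_1>0$, we can take $\delta$ so small that

$$\int_{\Omega\cap\{|\omega|\ge\delta_1\}}|\varphi(b,\omega)|^{m-p}d\omega\le Ce^{-cm}\qquad\text{for }|b|\le\delta. \tag{10}$$

*Step 4: smoothness in $m^{-1/2}$.* Call a function of two vector arguments *regular* if it and each of its derivatives in the second argument have bounded joint $C^s$ norm. The formula for $\nu$ shows that it is regular near the origin. So is $\varphi$, which depends on $b$ only through $\mathrm P(e<X'b\mid X)$ inside an expectation. On bounded sets, regularity is preserved by products, by smooth functions and by the substitution $\omega=H(b)^{-1}z$. Taylor's formula with integral remainder therefore gives, near the origin,

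$$\log\varphi\big(b,H(b)^{-1}z\big)=iz'b-\tfrac12z'Q(b,z)z,$$

where $Q$ is regular, $Q(0,0)=V$ and $\operatorname{Re}Q\ge cI$.

Let $\chi(b,z)$ be a smooth cutoff supported in this neighborhood and equal to one near the origin. Put

$$A(b,z)=\chi(b,z)\,\frac{(\nu\varphi^{-p})\big(b,H(b)^{-1}z\big)}{\det H(b)}.$$

Outside the support of $\chi$, blend $Q$ with $I$ by a second cutoff. Then $A$ and $Q$ are regular everywhere and $\operatorname{Re}Q\ge cI$. Choose $\delta_1$, and then $\delta$, so that (10) covers all points with $|b|\le\delta$ at which $\chi\ne1$.

Let $h=m^{-1/2}$, and substitute $b=ht$ and $z=hy$ in (9). For $|t|\le\delta\sqrt m$, the density of $\sqrt m\,\hat b$ at $t$ is $G(h,ht,t)+O(e^{-cm})$, where

$$G(h,b,t)=\frac1{p!}\prod_{j=0}^{p-1}(1-jh^2)\ \operatorname{Re}\int_{\mathbb R^p} e^{iy't}A(b,hy)\,e^{-y'Q(b,hy)y/2}\,dy. \tag{11}$$

This is defined for all $h\in[0,1]$ and all $b$.

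As a function of $(h,b)$, each $y$-derivative of $A(b,hy)e^{-y'Q(b,hy)y/2}$ has $C^s$ norm at most a polynomial in $|y|$ times $e^{-c|y|^2}$. Integration by parts in $y$ shows that $G(\cdot,\cdot,t)$ has $C^s$ norm at most $C_k(1+|t|)^{-k}$ for every $k$. Setting $b=ht$ costs only a fixed power of $1+|t|$, so the same is true of $h\mapsto G(h,ht,t)$. Let $P_j(t)$ be the Taylor coefficients of this function at $h=0$. They satisfy the stated bounds, and

$$\Big|G(h,ht,t)-\sum_{0\le j<s}h^jP_j(t)\Big|\le C_kh^s(1+|t|)^{-k}.$$

Multiply by $g(\ell't)$ and integrate. The region $|t|>\delta\sqrt m$ is negligible, by Step 1 and the decay of the $P_j$. This proves (6).

By (11), $P_0$ is a multiple of the $\mathrm N(0,V)$ density. Taking $g=1$ in (6) shows that the multiple is one. If $s>1$, then $P_1=\partial_hG+t'\nabla_bG$, evaluated at $(0,0,t)$. In the Gaussian integral (11), $\partial_h$ inserts an odd polynomial in $y$ of degree at most three, and $\nabla_b$ inserts an even one of degree at most two. The Fourier transform preserves degree and parity, so $P_1/P_0$ is odd and of degree at most three. ∎

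Proof of Theorem 3: Apply (6) to $g(z)=z$ and $g(z)=z^2$. This gives (A2), with a suitable constant. By Theorem 1 with $\gamma=\frac14$,

$$\mathrm E|\hat\sigma^2-\sigma^2|\le Cn^{-s/(2s+1)}.$$

Applying (6) to indicators gives

$$\sup_x|\mathrm P(Z_n\le x)-\Phi(x/\sigma)|\le Cn^{-\min(s,1)/2}=o(n^{-s/(2s+1)}). \tag{12}$$

The upper bound follows, because $\sup_x|\Phi(x/\hat\sigma)-\Phi(x/\sigma)|\le C|\hat\sigma^2-\sigma^2|$.

The lower bound is the two-point argument for a density at a point (Farrell 1972). Take $\beta=0$ and errors independent of $X$. Let $f_0$ be a normal density with $\tau$-quantile zero. Let $w$ be smooth, even and supported in $[-1,1]$, with $\int w=0$ and $w(0)=1$. Put

$$f_1(u)=f_0(u)+c_1a^sw(u/a),\qquad a=n^{-1/(2s+1)}.$$

For large $L$ and small $c_1$, both models belong to $\mathcal F$. Their $\chi^2$ divergence is $O(c_1^2/n)$ per observation, so the laws of the two samples are within $\frac12$ in total variation. Since $\sigma$ is proportional to $1/f(0)$, (12) shows that the two distribution functions of $Z_n$ differ somewhere by at least $ca^s$. The sum of the two risks is therefore at least $ca^s/2$. ∎

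Comments:

1. For the median with two bounded derivatives, the error is $O(n^{-2/5})$ with no logarithm. The refits have total size $n$, against $n^{6/5}$ for independent resamples. The accuracy $n^{-1/4}$ of the ordinary bootstrap is reached with total size $O(n^{5/8})$.

2. A procedure of total size $N$ touches at most $N$ observations. For $\kappa=1$, the two-point argument therefore shows that the cost $\varepsilon^{-2-1/s}$ is necessary for the asymptotic variance of the median itself, as well as for the constructed estimator of Theorem 2.

## 4 The next term in the expansion

The term of order $n^{-1/2}$ in the Edgeworth expansion is smaller than the error in Theorem 3. It still matters for coverage, because the noise in an independent variance estimate affects coverage only through its square. We add the following condition, again for multiples $m$ of $r$.

**(A3)** We have $\sigma\ge1/L$ and $\|Z_m\|_6\le L$. There are $k_1,k_3\in[-L,L]$ such that, with errors at most $L/m$, the variable $Z_m$ has mean $k_1/\sqrt m$, third cumulant $k_3/\sqrt m$ and distribution function

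$$E_m(x)=\Phi(x/\sigma)-\frac{\phi(x/\sigma)}{\sqrt m}\Big\{\frac{k_1}\sigma+\frac{k_3}{6\sigma^3}\Big(\frac{x^2}{\sigma^2}-1\Big)\Big\}.$$

For $s\ge2$, Lemma 1 gives (A3) for the regression quantiles of Section 3, with a suitable constant. Indeed, the marginal of $P_1$ along $\ell$ is the $\mathrm N(0,\sigma^2)$ density times an odd polynomial of degree at most three. Write this polynomial as $(k_1/\sigma)u+(k_3/6\sigma^3)(u^3-3u)$ with $u=x/\sigma$, and apply (6) to indicators and to the first three powers.

**Theorem 4**: *Assume (A1)–(A3) with $s\ge2$, and fix $\alpha\in(0,1)$. Let $N\to\infty$, with $N\le n/2$ and $n'=n-N$ a multiple of $r$. Compute $T_{n'}$ from $n'$ of the observations. From the other $N$, refits of total size at most $N$ give a number $\hat q$ such that $\hat q\to\sigma\Phi^{-1}(\alpha)$ in probability and*

$$\mathrm P\big(\theta\ge T_{n'}-\hat q/\sqrt{n'}\big)=\alpha+O\Big(N^{-s/(s+2-4\gamma)}+n^{-1/2}N^{-1/4}\Big).$$

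Proof: Spend half the budget on (2), with $M\asymp N^{2/(s+2-4\gamma)}$. By (3), the bias and the variance of $\hat\sigma^2$ are both $O(N^{-s/(s+2-4\gamma)})$.

Let $m$ be the largest multiple of $r$ with $10m^2\le N$. From unused observations form $m$ groups, each consisting of three blocks $A_1,A_2,A_3$ of size $m$. Let $\hat k_1$ and $\hat k_3$ be the averages over the groups of

$$m\{T(A_1)+T(A_2)-2T(A_1\cup A_2)\}\quad\text{and}\quad\frac{m^2}6\{2T(A_1)-T(A_2)-T(A_3)\}^3.$$

These refits have total size $5m^2\le N/2$. The variable being cubed has mean zero, and its third cumulant is six times that of $T_m$. By (A3), the two displayed variables have means $k_1+O(m^{-1/2})$ and $k_3+O(m^{-1/2})$, and variances $O(m)$. Thus $\hat k_1$ and $\hat k_3$ have bias $O(N^{-1/4})$ and bounded variance.

With $z=\Phi^{-1}(\alpha)$, put

$$\hat q=\hat\sigma z+\frac1{\sqrt{n'}}\Big\{\hat k_1+\frac{\hat k_3}{6\hat\sigma^2}(z^2-1)\Big\},$$

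and put $\hat q=0$ if $\hat\sigma^2\le0$. Its convergence in probability follows from the bounds above. Since $\hat q$ is independent of $T_{n'}$, the coverage probability is $\mathrm E\{E_{n'}(\hat q)\}+O(1/n)$.

Write $E_{n'}(\hat q)=\Psi(u)$, where

$$u=\Big(\hat\sigma^2-\sigma^2,\ \frac{\hat k_1-k_1}{\sqrt{n'}},\ \frac{\hat k_3-k_3}{\sqrt{n'}}\Big).$$

The function $\Psi$ is bounded, and has bounded first and second derivatives on $|u|\le\sigma^2/2$. Hence, for all $u$,

$$|\Psi(u)-\Psi(0)-\nabla\Psi(0)'u|\le C|u|^2.$$

A Taylor expansion of $E_{n'}$ at $\sigma z$ gives $\Psi(0)=\alpha+O(1/n)$. The coverage error is therefore $O(|\mathrm Eu|+\mathrm E|u|^2+1/n)$, which is of the stated order. ∎

Comments:

1. The point estimate and all the refits together have total size at most $n$. If $N=o(n)$, the resulting two-sided interval has asymptotically the same length as the normal interval with known $\sigma$.

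2. For the regression quantiles of Section 3 with $s=2$, the one-sided coverage error is $O(N^{-2/3})$. This is $o(n^{-1/2})$ as soon as $N/n^{3/4}\to\infty$. With $N\asymp n/\log n$ it is within a logarithmic factor of the two-sided rate $n^{-2/3}$ that Hall & Sheather (1988) obtained for a sample quantile by estimating the sparsity directly. We do not claim that this coverage rate is optimal.

## 5 Summary

For estimators satisfying (A1) and (A2), the worst-case cost of a standard error has the exact order (1), and the minimax rate can be had for the cost of one fit. The saving over independent resamples comes from the Bahadur remainder. For the median and for the regression quantiles of Section 3, it is exactly what is needed to bring the simulation error down to the error of estimating the density.

The scheme makes one pass over the data, and its blocks can be processed in parallel. Our results concern rates only, and we have not tried to optimize constants. They assume independent observations and a normal limit at rate $\sqrt n$. For $\kappa>1$ the lower bound is a worst case over the class, so a method built for one particular estimator may be cheaper.
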